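# The Number of Support Evaluations Needed to Find the Distance Between Complex Objects in Three-Dimensional Space

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Two objects are assembled from $N$ rigid copies of a fixed number of convex shapes. The shapes lie in the unit ball and are known only through their support points, and the pieces of each object do not overlap. In $R^3$, finding the distance between the objects to accuracy $\epsilon$, with distances above 1 reported as 1, requires on the order of $\min\{N^2,\ N^{1/3}\epsilon^{-2/3},\ 1/\epsilon\}$ support evaluations in the worst case. The lower bound holds for randomized procedures, and a deterministic procedure attains it within a factor $O(\log^2(1/\epsilon))$. A corresponding result holds in each higher dimension when every shape contains a ball of radius $\epsilon$.**

## I. Introduction

A common way to model a solid is to assemble it from convex pieces. Gilbert, Johnson, and Keerthi [10] showed that the distance between two pieces can be computed from their support points alone. They obtain each piece by moving a reference shape, and they treat two assemblies by taking the least distance over all pairs of pieces. With $N$ pieces, this takes on the order of $N^2$ distance computations. We ask how far any procedure based on support points can improve on that count.

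There are two reasons to hope for savings. The pieces of an object usually do not overlap, and many are copies of the same shape. Indeed, a shape in $R^3$ can be reconstructed once, to accuracy $\epsilon$, from about $1/\epsilon$ evaluations. For a fixed number of shapes, one might therefore expect the answer $\min\{N^2,1/\epsilon\}$.

The answer has a third regime. Apart from logarithmic factors, it is as follows.

| Number of nonoverlapping pieces | Evaluations needed in $R^3$ |
|---|---|
| $N\le\epsilon^{-2/5}$ | $N^2$ |
| $\epsilon^{-2/5}\le N\le 1/\epsilon$ | $N^{1/3}\epsilon^{-2/3}$ |
| $N\ge 1/\epsilon$ | $1/\epsilon$ |

When $N\le\epsilon^{-\alpha}$ with $\alpha<2/5$, we obtain the exact order $N^2\log(1/\epsilon)$. In that range, the pairwise scheme of [10], used with a linearly convergent routine for each pair, is optimal up to a constant.

Several lines of earlier work are relevant. A single pair of preprocessed polyhedra can be tested for intersection in logarithmic time [2], and bounds in terms of clearance are known for moving polygons [9]. Packing arguments limit the number of pairs that survive a bounding-box test when the pieces have bounded aspect ratio and comparable size [14]. The number $\epsilon^{-(m-1)/2}$ for approximating one convex body in $R^m$ is due to Dudley [8] and to Bronshtein and Ivanov [4]; Arya and Mount [1] refine it in terms of volume. Chazelle's polyhedron [6] shows how two families of disjoint pieces can nearly touch in quadratically many places. Finally, hiding a small change from an oracle is a standard source of lower bounds [12]. Applied to a ball surrounded by $N$ points, it gives $\Omega(\min\{N,1/\epsilon\})$ here. We know of no earlier determination of the joint dependence on $N$ and $\epsilon$.

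Our example uses crossing families, as in [6], but many contacts are not enough. The contacts must also fall at well separated places on the reference shape. A flat plate has only about $\epsilon^{-1/2}$ such places. A coin of thickness $1/k$ with a rounded rim has about $1/(\epsilon\sqrt k)$. We twist stacks of $k$ coins against stacks of $k$ blades so that the roughly $Nk$ contacts spread both along and across the rim. Equating the two counts gives $N^{1/3}\epsilon^{-2/3}$.

Section II states the model and the results, and Section III collects facts about single convex sets. The example is built in Section IV and analyzed in Section V. Section VI gives the matching algorithm, and Section VII considers arithmetic cost. The proofs of two lemmas are in the appendices.

## II. Object Representations and Main Results

Fix $m\ge3$. Implied constants depend only on $m$ unless stated otherwise. For a compact convex set $C$, let $h_C(\eta)=\max\{\eta\cdot x:x\in C\}$, and let $C^r$ be the set of points within distance $r$ of $C$. A *support evaluation* takes $\eta\ne0$ and returns a point $s_C(\eta)$ attaining the maximum.

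There are $S$ unknown compact convex *shapes* $C_1,\dots,C_S$ in the unit ball of $R^m$, and $N$ *pieces*, where $2\le S\le N$. The pieces and objects are

$$K_i=T_iC_{\sigma(i)}+p_i,\qquad K_A=\bigcup_{i\in I_A}K_i,\qquad K_B=\bigcup_{j\in I_B}K_j. \tag{1}$$

The rotations $T_i$, translations $p_i$, labels $\sigma(i)$, and partition $I_A,I_B$ of the indices are given. This is the representation of [10], with provision for repeated shapes. We make the following assumptions.

1) Pieces of the same object have disjoint interiors.
2) If $m\ge4$, each shape contains a ball of radius $\epsilon$.

Write $d_{ij}$ for the distance between $K_i$ and $K_j$. The distance between the objects is

$$d=\min\{d_{ij}:i\in I_A,\ j\in I_B\}. \tag{2}$$

The task is to return a number within $\epsilon$ of $\min\{d,1\}$. Only support evaluations are charged. Let $Q$ be the least worst-case expected number of evaluations among procedures that succeed with probability at least $2/3$ on every input, whichever valid support points are returned.

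Put $\ell=\log(1/\epsilon)$ and

$$D=S\epsilon^{-(m-1)/2},\qquad U=\min\{N^2,\ N^{1/3}D^{2/3},\ D\}. \tag{3}$$

Let $\mu=\lfloor(m-1)/2\rfloor$. Set $\beta=\mu/2$ for $m\ne4$ and $\beta=2/3$ for $m=4$. In all cases $\beta\ge(m-1)/5$.

*Theorem 1:* Under assumptions 1) and 2), for all sufficiently small $\epsilon$,

$$Q=\Omega(\min\{U,\ N\epsilon^{-\beta}\}),\qquad Q=O(U\ell^2). \tag{4}$$

In particular, $Q=\Omega(U)$ for fixed $S$, with a constant depending on $S$. For $m=3$, $Q=\Omega(U)$ holds uniformly for $S\le\epsilon^{-1/4}$.

The last two assertions follow from (4), because

$$U/N\le\min\{N,(D/N)^{2/3}\}\le D^{2/5}=S^{2/5}\epsilon^{-(m-1)/5}.$$

*Theorem 2:* Fix $\alpha<(m-1)/5$. Under the same assumptions, if $N\le\epsilon^{-\alpha}$ and $\epsilon$ is sufficiently small, then $Q=\Theta(N^2\ell)$. The constants may depend on $\alpha$.

The upper bounds are attained deterministically. Except when $m=4$, the examples for the lower bounds use translations only.

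## III. Preliminaries

We use the center-of-gravity method in the following form [5, Theorem 2.1]. Let $X\subset R^l$ be a convex body and let $F:X\to[-B,B]$ be continuous and convex. After $t$ evaluations of $F$ and a subgradient, the best value found exceeds $\min F$ by at most $2B(1-1/e)^{t/l}$. The evaluation points depend only on $X$ and the subgradients returned.

For a pair of pieces,

$$d_{ij}=-\min_{|\eta|\le1}\{h_{K_i}(\eta)+h_{K_j}(-\eta)\}. \tag{5}$$

If $|p_i-p_j|>3$, then $d_{ij}>1$. Otherwise the function in (5) is bounded in absolute value by 5. Thus $O(\ell)$ evaluations give $\min\{d_{ij},1\}$ within $\epsilon$, and (2) yields

$$Q=O(N^2\ell). \tag{6}$$

The first lemma is the familiar construction of an approximate bounding box; see [3].

*Lemma 1:* For a shape $C$, $O(1)$ evaluations produce an orthonormal basis and numbers $0\le\lambda_l\le\operatorname{diam}C$, $1\le l\le m$, with the following properties. The width of $C$ along the $l$th basis vector is at most $\sqrt m\,\lambda_l$, and

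$$\operatorname{vol}C=\Omega(\chi(C)\operatorname{diam}C),\qquad\text{where }\chi(C)=\lambda_2\cdots\lambda_m. \tag{7}$$

*Proof:* Suppose $l-1$ basis vectors have been chosen, and let $V$ be their orthogonal complement. Measure the widths of $C$ along an orthonormal basis of $V$. For the direction $f$ of greatest width, put $v_l=s_C(f)-s_C(-f)$. Let $\lambda_l$ be the length of the projection of $v_l$ on $V$. Take the next basis vector along this projection, or arbitrarily in $V$ if $\lambda_l=0$.

The projection of $C$ on $V$ lies in a cube of side $\lambda_l$. This gives the width bound, and also $\operatorname{diam}C\le\sqrt m\,\lambda_1$. Since $C-C$ contains every $\pm v_l$, its volume is at least $2^m\lambda_1\cdots\lambda_m/m!$. The inequality $\operatorname{vol}(C-C)\le\binom{2m}{m}\operatorname{vol}C$ of [13] now gives (7). ∎

The number $\chi(C)$ measures the cross section of $C$. It also controls the cost of reconstruction.

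*Lemma 2:* For $0<\tau\le1/2$, a polytope $Z$ with $Z\subset C\subset Z^\tau$ can be found with

$$O\Big(\log^2(1/\tau)\prod_{l=2}^m\big(1+\sqrt{\lambda_l/\tau}\big)\Big) \tag{8}$$

evaluations.

The proof is in Appendix I. For a unit coin of thickness $\kappa\ge\tau$ in $R^3$, (8) is about $\kappa^{1/2}/\tau$. The volume-sensitive bound of [1] gives $\kappa^{1/3}/\tau$ facets, which would not suffice for Theorem 1.

## IV. The Example

We first choose the positions of the pieces. Pieces of $A$ are called *coins* and have labels in $\{1,\dots,S-1\}$. Pieces of $B$ are called *blades* and have label $S$.

Write a point of $R^m$ as $(x,\xi,y,z)$, where $x,y\in R^\mu$ and $z\in R$. The coordinate $\xi$ is a scalar for even $m$ and is omitted for odd $m$. We abbreviate $(x,\xi)$ to $u$.

Choose integers $k,L\ge1$ and put

$$n=k^\mu,\qquad\rho=\frac1{24k}.$$

Consider the $n$ cells

$$i/k+[0,1/(2k)]^\mu,\qquad i\in\{0,\dots,k-1\}^\mu.$$

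Points in different cells differ by at least $1/(2k)$ in some coordinate.

A *stack* has one coin and one blade for each cell. The coin receives a uniformly random label and a uniformly random point $a$ of its cell. The blade receives a uniformly random point $b$ of its cell and a uniformly random $\xi\in[1,2]$. Their respective translations are

$$p=(a,\,0,\,-a,\,2|a|^2),\qquad p'=(b,\,\xi,\,b,\,-2|b|^2-\xi^2). \tag{9}$$

Blades are not rotated. The rotation $T$ of a coin is the identity unless $m=4$, when it is a uniformly random rotation of the $u$ plane. We take $L$ stacks, make all choices independently, and translate the stacks far apart.

A *contact* is a pair consisting of a coin and a blade from the same stack. There are $Ln^2$ contacts. For each, define $u=T^{-1}(b-a,\xi)$, $\theta=a+b$, and

$$v=(u,\ \rho\theta,\ -|u|^2-\rho|\theta|^2),\qquad w=(0,\ -(1-\rho)\theta,\ (1-\rho)|\theta|^2). \tag{10}$$

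The identity $|b-a|^2+|a+b|^2=2|a|^2+2|b|^2$ gives

$$Tv+p=w+p'. \tag{11}$$

Thus the two pieces meet if the coin's shape contains $v$ and the blade's shape contains $w$. Note that

$$\|\theta\|_\infty\le2,\qquad |u|^2+|\theta|^2\le5\mu+4. \tag{12}$$

For a point $q=(u,y,z)$, put $|q|_\rho^2=|u|^2+|y|^2/\rho$. Given $\delta>0$, two contacts *conflict* if their coins have the same label and their points $v,v'$ satisfy $|v-v'|_\rho<\delta$. A contact is *isolated* if it conflicts with no other.

*Lemma 3:* There is a constant $0<c_0\le1/2$ such that, if $0<\delta\le1$ and

$$Ln^{5/2}\delta^{m-1}\le c_0S,\qquad n\le c_0\delta^{-2\beta}, \tag{13}$$

then some outcome of the random choices has at least $Ln^2/2$ isolated contacts.

The proof is in Appendix II.

## V. The Lower Bound

We now place an independent search problem at each isolated contact. The nested functions used for this purpose follow the classical lower bound for minimizing a convex function of one variable [12].

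*Lemma 4:* There is a constant $\Lambda$ such that, if (13) holds, $2Ln\le N$, and $\Lambda\epsilon\le\delta^2\le1$, then

$$Q=\Omega\big(Ln^2\log(\delta^2/\epsilon)\big). \tag{14}$$

*Proof:* Fix the positions and labels supplied by Lemma 3, and place any surplus pieces far away. The shapes below lie in a ball whose radius depends only on $m$. Shrinking the scene to fit them into the unit ball changes $\epsilon$ by a constant factor, so we ignore this normalization. Evaluations return the lexicographically least maximizer.

*The shapes.* Put $g=\delta/10$, $\gamma=g^2$, and $H=4m$. For $q=(u,y,z)$, let $\phi(q)=z+|q|_\rho^2$. Define the convex sets

$$G=\{q:\phi(q)\le-\gamma,\ z\ge-H,\ \|y\|_\infty\le3\rho\},$$

$$E=\{(0,y,z):|y|^2/(1-\rho)\le z\le H\}.$$

The blade shape is $E^\epsilon$. By (12), $E$ contains every point $w$ of (10). Each coin shape will be the convex hull of $G$ and finitely many additional points.

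For a contact with data $u,\theta,v$, let $\eta_t=(2u+tg\,e_1,\,2\theta,\,1)$, where $e_1$ is the first coordinate vector. Direct expansion gives

$$\phi\Big(\frac{q+q'}2\Big)=\frac{\phi(q)+\phi(q')}2-\frac{|q-q'|_\rho^2}4, \tag{15}$$

$$\eta_t\cdot(q-v)\le\phi(q)-|q-v|_\rho^2+g|q-v|_\rho,\qquad |t|\le1. \tag{16}$$

Attach to each isolated contact the *patch* of points

$$q(s,\zeta)=v+sg\,(e_1,0,-2u_1)+\zeta\gamma\,(0,0,1),\qquad |s|,|\zeta|\le1,$$

and give it the label of the coin. On the patch,

$$|q-v|_\rho\le g,\qquad\phi(q)=\gamma(s^2+\zeta)\le2\gamma,\qquad\eta_t\cdot(q-v)=\gamma(ts+\zeta). \tag{17}$$

By (12), patch points also satisfy $\|y\|_\infty\le2\rho$ and $z>-H+1$.

Let $J=\lfloor\log_{16}(\gamma/(12H\epsilon))\rfloor$. For large $\Lambda$, we have $J\ge1$ and $J=\Omega(\log(\delta^2/\epsilon))$. Independently for each patch, draw $J$ fair signs and use them to define

$$t_0=0,\qquad t_{i+1}=t_i\pm4^{-i}/2,\qquad V_i(t)=4^{-i}\big(|t-t_i|-4^{-i}\big).$$

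For $0\le i\le J$, *mark* the two patch points with $(s,\zeta)=4^{-i}(\pm1,\ \mp t_i-4^{-i})$. The maximum of $ts+\zeta$ over these two points is $V_i(t)$.

For $\sigma<S$, let $C_\sigma$ be the convex hull of $G$ and all marked points with label $\sigma$. This defines the *separated instance*. For each isolated contact, a *colliding instance* is obtained by also adding its point $v$ to the corresponding shape. By (11), a colliding instance has $d=0$.

All these instances are admissible. Coin shapes lie in $\|y\|_\infty\le3\rho$, and $6\rho<1/(2k)$, so the coins are disjoint by (9). Condition (13) implies $k\le\delta^{-2}\le1/(\Lambda\epsilon)$. Hence the blades, which lie within $\epsilon$ of the flats $x=b$, are disjoint too. Finally, $G$ contains the ball of radius $\rho\ge\epsilon$ about $(0,0,-2)$.

*The separated instance has $d\ge3\epsilon$.* Fix a contact. Take $t=t_J$ if it is isolated and $t=0$ otherwise. We bound $\eta_t\cdot(q-v)$ on the sets that generate its coin shape.

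On $G$, (16) gives at most $-3\gamma/4$. On another contact's patch with the same label, $|q-v|_\rho\ge9g$, so (16) gives at most $-70\gamma$. For the contact's own marked points, if any, $|t_J-t_i|\le\frac23 4^{-i}$ implies $V_i(t_J)\le-16^{-i}/3$. By (17), the whole shape therefore satisfies

$$\eta_t\cdot(q-v)\le-\gamma16^{-J}/3\le-4H\epsilon.$$

On $E$, the functional $T\eta_t$ equals $2\theta\cdot y+z$, which is minimized at $w$. Also $|\eta_t|\le H$ by (12). Equation (11) now shows that the coin is at least $4\epsilon$ from $E+p'$. It is thus at least $3\epsilon$ from the blade.

*An evaluation reaches at most one patch.* Say that an evaluation of $C_\sigma$ in direction $\eta$ *reaches* a patch with label $\sigma$ if some point $q$ of the patch has $\eta\cdot q\ge h_G(\eta)$.

Points $q,q'$ of different patches with the same label satisfy $|q-q'|_\rho\ge8g$. By (15), their midpoint has $\phi\le-14\gamma$ and is interior to $G$. Hence an evaluation cannot reach both patches.

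Lowering any patch point by $4\gamma$ also gives an interior point of $G$. So a direction that reaches a patch has a positive last coordinate. On that patch, $\eta\cdot(q-v)$ is consequently a positive multiple of $ts+\zeta$ for some real $t$. Neither the patch reached nor $t$ depends on the signs.

*An evaluation reveals at most two signs on average.* Suppose $|t-t_i|\ge2\cdot4^{-i}$. Then, for $l>i$,

$$V_l(t)\le\tfrac38\,4^{-i}|t-t_i|<\tfrac12\,4^{-i}|t-t_i|\le V_i(t). \tag{18}$$

In this case the answer does not depend on any sign after the $i$th. Moreover, $V_i(t)>0$, so adding $v$ would not change it.

Run a procedure on the separated instance, with the following bookkeeping. When an evaluation reaches a patch whose first $i$ signs have been revealed, reveal further signs, increasing $i$, until $|t-t_i|\ge2\cdot4^{-i}$ or $i=J$. By (18), the answers depend only on revealed signs. The remaining signs therefore stay independent and fair.

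At most one of the two choices of $t_{i+1}$ satisfies $|t-t_{i+1}|<2\cdot4^{-i-1}$. Each newly revealed sign thus ends the current round with probability at least $1/2$. The expected number revealed per evaluation is at most two.

*Counting.* Fix the signs and an isolated contact. Run a correct procedure on the separated instance and on that contact's colliding instance, using the same random choices. The outputs must differ with probability at least $1/3$. The runs can diverge only if all $J$ signs of that patch are revealed in the separated run.

Sum over the isolated contacts and average over the signs. At least $Ln^2J/6$ signs are revealed in expectation, which requires at least $Ln^2J/12$ evaluations in expectation. ∎

*Proof of the lower bound in Theorem 1:* Take $\delta^2=\Lambda\epsilon$. For a suitable constant $c_1\le1/2$, conditions (13) follow from

$$Ln^{5/2}\le c_1D,\qquad n\le c_1\epsilon^{-\beta}. \tag{19}$$

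Let $n_*=\min\{N,\ \epsilon^{-\beta},\ (D/N)^{2/3}\}$. The bound to be proved is $\Omega(\min\{Nn_*,D\})$.

If $c_1n_*\ge1$, let $n$ be the largest $\mu$th power of an integer not exceeding $c_1n_*$, and set $L=\lfloor N/(2n)\rfloor$. Then (19) holds, and $Ln^2=\Omega(Nn_*)$.

If $c_1n_*<1$, set $n=1$ and $L=\lfloor\min\{N/2,c_1D\}\rfloor$. For small $\epsilon$, (19) again holds, and $L=\Omega(\min\{N,D\})$. Lemma 4 gives the required bound in both cases. ∎

*Proof of Theorem 2:* The upper bound is (6). For the lower bound, take $L=1$, let $n$ be the largest $\mu$th power not exceeding $N/2$, and set

$$\delta=c_2\,n^{-5/(2(m-1))}.$$

Since $\beta\ge(m-1)/5$, a small enough constant $c_2$ ensures (13). Also,

$$\delta^2/\epsilon\ge c_2^2\,\epsilon^{-1+5\alpha/(m-1)}.$$

The exponent is negative, so Lemma 4 gives $\Omega(N^2\ell)$. ∎

Assumption 1) is what creates the middle regime. If coins may overlap, we can take $\rho=1/24$ regardless of $k$. Equation (23) in Appendix II then allows $n^2$ in place of $n^{5/2}$ in (13). For $m=3$ and $S=2$, a single stack gives $\Omega(\min\{N^2,1/\epsilon\})$.

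## VI. A Matching Algorithm

Applying Lemma 2 to every shape with $\tau=\epsilon/2$ solves the problem with $O(D\ell^2)$ evaluations. In view of (6), it remains to obtain $O(N^{1/3}D^{2/3}\ell^2)$ when $N\le D$.

Set

$$\kappa=(N/D)^{2/3},\qquad r=\kappa^{1/(m-1)}. \tag{20}$$

Since $S\le N\le D$, we have $\epsilon^{1/3}\le r\le1$. Call a shape, and each copy of it, *slender* if $\chi\le\kappa$ and *bulky* otherwise. Slender shapes are cheap to reconstruct, while few bulky pieces fit next to any one piece.

*Assembly Algorithm:*

1) Classify the shapes using Lemma 1.
2) Apply Lemma 2 with $\tau=\epsilon/2$ to slender shapes and with $\tau=r/2$ to bulky shapes.
3) For $i\in I_A$ and $j\in I_B$, compute the distance $\tilde d_{ij}$ between the reconstructed pieces. Let $\tilde d$ be the minimum. If $\tilde d>2$, return 1.
4) List the pairs that have a bulky member and satisfy $\tilde d_{ij}\le\tilde d+r$. If there are more than $c_3N\ell/\kappa$, return 0.
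5) Estimate $\min\{d_{ij},1\}$ within $\epsilon$ for each listed pair, using (5). Return the least of these estimates, the values $\tilde d_{ij}$ for pairs of slender pieces, and 1.

The constant $c_3$ is supplied by the next lemma.

*Lemma 5:* If $d>0$, the list in step 4) has $O(N\ell/\kappa)$ pairs.

*Proof:* Step 2) gives $d_{ij}\le\tilde d_{ij}\le d_{ij}+r$. At step 4), therefore, $d\le2$ and every listed pair has $d\le d_{ij}\le d+2r$.

Fix a piece $K$ of either object, and put $W=K^d$. This convex set has diameter at most 6. Consider the bulky pieces listed with $K$. They avoid the interior of $W$, come within $2r$ of it, and have disjoint interiors.

Their diameters are at least $r$, since $\kappa<\chi(C)\le(\operatorname{diam}C)^{m-1}$. Divide them into $O(\ell)$ classes, each with diameters in $[\Delta,2\Delta)$ for some $r\le\Delta\le2$. A piece in such a class lies in $W^{4\Delta}\setminus\operatorname{int}W$, and by (7) its volume is $\Omega(\kappa\Delta)$. By Steiner's formula, this shell has volume $O(\Delta)$. Each class thus has $O(1/\kappa)$ members. Summing over classes and over $K$ proves the lemma. ∎

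*Proof of the upper bound in Theorem 1:* An exit in step 3) is correct because $d\ge\tilde d-r>1$. An exit in step 4) is correct by Lemma 5.

Otherwise, a closest pair has $\tilde d_{ij}\le d+r\le\tilde d+r$. It is therefore listed unless both members are slender. Every pair used in step 5) has its truncated distance estimated within $\epsilon$, so the output is correct.

We next count evaluations. For a slender shape,

$$\prod_{l=2}^m\big(1+\sqrt{\lambda_l/\epsilon}\big)=O\big(\sqrt\kappa\,\epsilon^{-(m-1)/2}\big). \tag{21}$$

When $m=3$, the left side is $O(\epsilon^{-1/2}+\sqrt\kappa/\epsilon)$, and $\kappa=r^2\ge\epsilon$. When $m\ge4$, assumption 2) and the construction in Lemma 1 give $\lambda_l\ge2\epsilon$, from which (21) follows.

The slender shapes therefore cost $O(\sqrt\kappa\,D\ell^2)$ in total. The bulky shapes cost $O(Sr^{-(m-1)/2}\ell^2)=O(N\ell^2/\kappa)$. Step 1) costs $O(S)$, and step 5) costs $O(N\ell^2/\kappa)$. Finally, (20) gives

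$$\sqrt\kappa\,D=N/\kappa=N^{1/3}D^{2/3}.\qquad∎$$

## VII. Arithmetic Cost

The Assembly Algorithm saves support evaluations, but step 3) still examines all pairs. A flat version of our stack shows an obstacle to avoiding this, even when the shapes are given explicitly.

Consider the following question about integer sequences $(f_i)_{0\le i<n}$, $(g_j)_{0\le j<n}$, and $(t_l)_{0\le l\le2n-2}$: is $f_i+g_j\ge t_{i+j}$ for some $i,j$? This is a decision form of $(\max,+)$ convolution, studied in [7].

*Theorem 3:* This question reduces, in $O(n)$ arithmetic operations, to an intersection test between two objects in $R^3$. Each object consists of $n$ disjoint translates of one convex polygon with $O(n)$ vertices.

*Proof:* Assume $n\ge2$ and put $M=1+2\max|t_l|$. The first polygon lies in $y=0$, with upper vertices $(x,0,-Mx^2)$ for integers $|x|\le n$. The second lies in $x=0$, with lower vertices $(0,-l,Ml^2+t_l)$. The choice of $M$ makes the latter chain convex. Extend the first polygon sufficiently far downward and the second sufficiently far upward.

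Translate them by $(i,-i,2Mi^2+f_i)$ and $(j,j,-2Mj^2-g_j)$, respectively. Copies of one polygon lie in distinct parallel planes. Copies $i$ and $j$ of different polygons can meet only on the line $x=j$, $y=-i$. On that line, the top of the first minus the bottom of the second is $f_i+g_j-t_{i+j}$. ∎

## VIII. Conclusion

For nonoverlapping copies of a fixed number of convex shapes in three dimensions, we have determined the worst-case number of support evaluations within a factor $O(\log^2(1/\epsilon))$. Up to that factor, the pairwise reduction of [10] is optimal until $N$ reaches $\epsilon^{-2/5}$, and complete reconstruction is optimal once $N$ reaches $1/\epsilon$. Between these thresholds the cost is $N^{1/3}\epsilon^{-2/3}$.

Our bounds do not always meet when the number of shapes grows. If $m=3$ and all $N$ pieces have unrelated shapes, Theorem 1 gives

$$Q=\Omega(\min\{N^2,N\epsilon^{-1/2}\}),\qquad Q=O(\min\{N^2,N\epsilon^{-2/3}\}\,\ell^2).$$

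The upper bound improves on the cost $N/\epsilon$ of reconstructing every piece, but we do not know the correct exponent in this case.

## Appendix I

### Proof of Lemma 2

The argument is a weighted form of the grid construction of [4], [8], using Minty's parametrization of subgradients [11].

Work in the basis of Lemma 1, with the origin at a known point of $C$. Then $|x|\le2$ on $C$, and $|x_l|\le\omega_l$ for $l\ge2$, where $\omega_l=\max\{\sqrt m\,\lambda_l,\tau\}$. On $R^{m-1}$, use the inner product $\langle a,b\rangle=\sum_{l\ge2}\omega_la_lb_l$ and its norm $\|\cdot\|$.

Let $X=[-2,2]^{m-1}$. Let $Y$ be a grid through the origin in $[-3,3]^{m-1}$, with spacing $\sqrt{\tau/\omega_l}$ in coordinate $l$. Its size is at most a constant times the product in (8). Every point of $[-3,3]^{m-1}$ is within $\sqrt{m\tau}$ of $Y$ in the weighted norm.

Let $t$ range over $0$ and the numbers $\pm2^{-i}$, $0\le i\le\lceil\log_2(1/\tau)\rceil$. For each $t$ and each $y\in Y$, minimize

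$$F(a)=h_C(t,a)+\tfrac12\|a-y\|^2,\qquad a\in X,$$

by the center-of-gravity method. These functions are bounded by a constant, as are their counterparts for any convex subset of $C$. Hence $O(\log(1/\tau))$ steps guarantee accuracy $\tau$ for all of them, and the total cost is (8).

Let $Z$ be the convex hull of the origin and all support points returned. Define $F_Z$ by replacing $C$ with $Z$. The values and subgradients used in a run are valid for $F_Z$ as well, so the same run is a run on $F_Z$. Consequently,

$$\min F\le\min F_Z+\tau. \tag{22}$$

Fix $t$ and $a\in X$. Let $x$ attain $h_C(t,a)$, and set $y_l^*=a_l+x_l/\omega_l$. Then $y^*\in[-3,3]^{m-1}$. Choose $y\in Y$ with $\|y^*-y\|^2\le m\tau$. For all $b\in X$,

$$F(b)\ge F(a)+\langle y^*-y,\,b-a\rangle+\tfrac12\|b-a\|^2\ge F(a)-m\tau/2.$$

Together with (22), this gives $h_C(t,a)-h_Z(t,a)\le m\tau$.

Now let $\eta$ be a unit vector. If $|\eta_1|\ge\tau$, multiplication by a number in $[1,2)$ puts it in the form $(t,a)$ just treated. If $|\eta_1|<\tau$, replacing $\eta_1$ by zero changes each support function by at most $2\tau$. In either case,

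$$h_C(\eta)-h_Z(\eta)\le(m+4)\tau.$$

Thus $C\subset Z^{(m+4)\tau}$. Replacing $\tau$ by $\tau/(m+4)$ completes the proof. ∎

## Appendix II

### Proof of Lemma 3

It suffices to show that each contact has at most $1/2$ conflicts in expectation. Fix a contact and condition on the choices for its two pieces. Primes denote the data of another contact. A conflict requires equal labels and

$$|u'-u|<\delta,\qquad|\theta'-\theta|<\delta/\sqrt\rho.$$

First consider contacts sharing neither piece with the fixed one. Given the other coin's rotation, these inequalities confine $b'-a'$, $a'+b'$, and $\xi'$ to cubes of sides $2\delta$, $2\delta/\sqrt\rho$, and $2\delta$, respectively. The map $(a',b')\mapsto(b'-a',a'+b')$ has absolute determinant $2^\mu$. Within a stack, the densities of the various pairs $(a',b')$ equal $(2k)^{2\mu}$ on disjoint sets.

Labels agree with probability $1/(S-1)$. Summing over contacts and averaging over the rotation, the expected number of these conflicts is at most

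$$\frac{L(2k)^{2\mu}(2\delta)^{m-1}\rho^{-\mu/2}}{S-1}=O\big(Ln^{5/2}\delta^{m-1}/S\big). \tag{23}$$

Next consider contacts that share a piece with the fixed one. If $m\ne4$, the second condition in (13) gives $1/(2k)\ge\delta$ for small $c_0$. The unshared parameters lie in different cells, so $|u'-u|\ge\delta$. There are no such conflicts.

If $m=4$, then $n=k\le c_0\delta^{-4/3}$. A conflict sharing the coin requires $|b'-b|<\delta$ and $|\xi'-\xi|<\delta$. The expected number of these is $O(k\delta^2)$.

A conflict sharing the blade requires $|a'-a|<\delta/\sqrt\rho$, which holds for $O(k^{3/2}\delta)$ coins in expectation. For each, the independent rotation makes $u'$ uniform on a circle of radius at least 1. It falls within $\delta$ of $u$ with probability $O(\delta)$. The expected number of conflicts sharing a piece is therefore $O(k^{3/2}\delta^2)=O(c_0^{3/2})$.

By (13) and (23), the total is at most $1/2$ when $c_0$ is small enough. ∎
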